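# Provably convergent multigrid reduction-in-time for explicit dissipative discretizations of linear hyperbolic problems with rough coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multigrid reduction-in-time (MGRIT) converges quickly for many upwind discretizations of advection once its coarse-grid operator reproduces the fine-grid truncation error. We show that numerical dissipation alone suffices to build a convergent hierarchy, even where no truncation error expansion exists. We consider explicit linear schemes with time-dependent coefficients that are polynomially stable and satisfy an energy inequality with nondegenerate dissipation. The inequality may fail near moving hypersurfaces or, in one dimension, by a defect of bounded total mass. A randomized algebraic setup then yields, with high probability, a V-cycle whose error propagator has norm at most any prescribed $\varepsilon$, for any number of levels. In exact arithmetic, setup and cycle have polylogarithmic parallel depth. For first-order schemes in one and two dimensions, both need work linear in the number of space-time unknowns, up to logarithmic factors. This covers Lax–Friedrichs finite volumes for waves in arbitrary bounded media on unstructured meshes, and polynomially stable linearizations about solutions with shocks that are piecewise Lipschitz or, in one dimension, of bounded variation. For periodic advection with Lipschitz velocity on a fixed time interval, the same complexity holds for dissipative upwind Runge–Kutta schemes of every order, odd or even, in up to four dimensions.

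**Keywords:** parallel-in-time · MGRIT · hyperbolic PDE · numerical dissipation · shocks · algebraic multigrid

## 1 Introduction

Parareal [27] and multigrid reduction-in-time (MGRIT) [19] solve for all time steps of a discretized evolution equation at once. They are effective for diffusive problems, and their two-level convergence is well understood [16, 29]. Multilevel bounds in terms of eigenvalues are also available [23]. Hyperbolic problems are much harder [21]. Rediscretizing on the coarse grid fails to correct smooth characteristic components [15], and spatial coarsening rules out a small Parareal iteration matrix when there is no diffusion [1].

De Sterck, Falgout, Krzysik and Schroder [12], building on [10, 11], found a remedy for upwind Runge–Kutta discretizations of constant-wave-speed advection. Their coarse-grid operator is a semi-Lagrangian step, corrected to have the leading truncation error of the ideal operator. They observed scalable V-cycles for odd orders and poor convergence for even orders. They named finite volumes, variable coefficients and linearized nonlinear problems as the next targets. Later papers give numerical evidence for one-dimensional scalar laws and systems with shocks [13, 14], although performance degrades in media with complicated impedance [14]. We know of no proof that a multigrid-in-time method with near-linear cost converges uniformly for hyperbolic systems with discontinuous coefficients.

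This paper constructs such a method. Let $N$ be the number of space-time unknowns. In exact arithmetic and with high probability, the setup and a single V-cycle reduce the error by a factor $\varepsilon$, using $N\operatorname{polylog}(N/\varepsilon)$ work and $\operatorname{polylog}(N/\varepsilon)$ parallel depth, for the following explicit schemes.

1. First-order Lax–Friedrichs finite volumes, at sufficiently small CFL number, for acoustic, elastic and electromagnetic waves in one and two dimensions. The material parameters need only be bounded above and below. The mesh may be any quasi-uniform triangulation, the walls are reflecting, and the number of time steps is unrestricted.
2. Linearizations of first-order dissipative schemes for systems of conservation laws about solutions with shocks. The linearization must be polynomially stable. The solution must have bounded variation in one dimension, or be piecewise Lipschitz in the sense of (8) in two. For the monotone Lax–Friedrichs scheme for a one-dimensional scalar law with data of bounded variation, these conditions hold automatically.
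3. Upwind Runge–Kutta schemes of any order that satisfy the strict von Neumann condition (6), for periodic advection with Lipschitz velocity on a fixed time interval, in up to four dimensions.

The first two are cases of Theorem 2, which gives explicit costs for every order of dissipation and every dimension. Those costs are not always near-linear; see Table 1. The third is Theorem 3.

The argument starts from the quantity that the correction in [12] matches for odd orders, namely the numerical dissipation. We use it only as an inequality, which forces each time step to shrink high-dimensional volumes. Consequently the ideal coarse-grid operator has low local rank, however the waves reflect and scatter. Its range can be found by propagating random vectors, and FCF-relaxation places the residual in that range.

Several ingredients have precedents. Repeated squaring of wavelet-compressed propagators goes back to Engquist, Osher and Zhong [17], for time-independent coefficients. Sparse representations of wave propagators are known for smooth coefficients [5]. Energy estimates give low rank for elliptic problems with bounded coefficients [2], and our volume argument is the one used to bound dimensions of attractors [6]. Randomized approximations of propagators have been used for parabolic model reduction [28] and as Parareal coarse solvers [20]. Our interpolation combines the randomized range finder [22] with adaptive aggregation [4], and spatial coarsening within MGRIT is studied in [25]. The new results are the local rank bounds for hyperbolic schemes, including across shocks, and their conversion into multilevel convergence and complexity theorems.

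Section 2 states the assumptions and describes MGRIT. Section 3 verifies the assumptions for standard discretizations. Section 4 bounds the rank of the ideal coarse-grid operators. Section 5 constructs the hierarchy and proves the theorems, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Model problem

We measure length in mesh widths and time in time steps. Each spatial unknown has a location in the torus $\mathbb T=(\mathbb R/n_x\mathbb Z)^d$, and each unit cube contains at most $C_0$ unknowns. Bounded domains are regarded as subsets of $\mathbb T$. Distances are taken in the maximum norm, and cubes are half-open and parallel to the axes. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_k$ for the $k$th largest singular value, and $1_S$ for the projection onto the unknowns located in $S$.

The problem is
$$u_{n+1}=\Phi_nu_n+g_{n+1},\qquad n=0,\dots,n_t-1,\qquad u_0=0,\tag{1}$$
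with real matrices $\Phi_n$. A nonzero initial value is absorbed into $g_1$. For simplicity $n_t\ge2$ is a power of two. Set $N=n_x^dn_t$ and $\Phi_{b,a}=\Phi_{b-1}\cdots\Phi_a$.

**Assumption 1 (Locality and polynomial stability).** There is a fixed integer $\varrho$, with $1\le\varrho\le n_x$, such that $\Phi_n$ couples only unknowns within distance $\varrho$. Moreover, $\|\Phi_{b,a}\|\le N^{C_0}$ for all $a\le b$.

**Assumption 2 (Dissipation of order $2s$).** In the sense of quadratic forms,
$$\Phi_n^\top\Phi_n\le I-D_n+V_n,\tag{2}$$
where $V_n$ is diagonal and nonnegative and $D_n$ is symmetric positive semidefinite. For every cube $S$ of side $r\in[1,n_x]$ and every $i\ge C_0$, the $i$th smallest eigenvalue of the principal submatrix of $D_n$ on $S$, if it exists, is at least
$$C_0^{-1}(i/r^d)^{2s/d}.\tag{3}$$

The bound (3) is the eigenvalue growth of the $s$th power of a discrete Laplacian. First-order schemes have $s=1$. The defect $V_n$ records where the energy estimate fails.

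**Assumption 3 (Size of the defect).** One of the following holds. Each case defines an exponent $\beta$.

(a) $V_n\le (C_0/n_x)I$. Here $\beta=d-\frac d{2s}$.

(b) There is a set $\Sigma\subset\mathbb T\times\mathbb R$ such that the entries of $V_n$ at location $x$ are at most
$$\frac{C_0}{n_x}+\frac{C_0}{1+\operatorname{dist}((x,n),\Sigma)}.$$
For $1\le r\le R\le n_x$, the part of $\Sigma$ lying over any cube of side $R$ during any time interval of length $r$ can be covered by $C_0(R/r)^{d-1}$ space-time cubes of side $r$. Here $\beta=\max\{d-\frac d{2s},\,d-1\}$.

(c) $d=1$ and $\operatorname{trace}V_n\le C_0$. Here $\beta=\frac{2s}{2s+1}$.

In (b), the set $\Sigma$ represents finitely many shocks, interfaces and boundaries moving at bounded speed.

Constants $C$ depend only on $d,s,\varrho,C_0$ and the fixed data of a discretization. They never depend on $n_x$, $n_t$, the level or the tolerance $\varepsilon\in(0,1)$. We put
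$$L=C_*\big(\log^2N+\log(1/\varepsilon)\big),\qquad\delta=e^{-L},$$
with a sufficiently large constant $C_*$. The notation $\widetilde O$ hides a fixed power of $L$.

*Work* counts exact arithmetic operations, comparisons, square roots and Gaussian samples. *Depth* is the length of the longest chain of dependent operations. Two $k\times k$ matrices are multiplied with work $O(k^\tau)$ and depth $O(\log 2k)$. Ordinary multiplication has $\tau=3$, and $\tau=2.38$ is possible [7].

### 2.2 Algorithmic description of MGRIT

We coarsen in time by a factor of two. On level $\ell$, with $m=2^\ell$, the problem is
$$v_{j+1}=\Psi^{(\ell)}_jv_j+g_{j+1},\qquad j=0,\dots,n_t/m-1,\qquad v_0=0,$$
where $\Psi^{(0)}_j=\Phi_j$. Even indices are C-points and odd indices are F-points. F-relaxation solves the equations at all F-points simultaneously, and C-relaxation does the same at C-points. A spatial interpolation matrix $P_j^{(\ell+1)}$ maps vectors at index $j$ on level $\ell+1$ to vectors at index $2j$ on level $\ell$.

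A V-cycle on level $\ell$ has four steps.

1. Apply FCF-relaxation.
2. Restrict the C-point residuals with the matrices $(P_j^{(\ell+1)})^\top$.
3. Apply one V-cycle on level $\ell+1$, starting from zero.
4. Interpolate the result, add it at the C-points, and apply F-relaxation.

The coarsest level has the single equation $v_1=g_1$. We write $\mathcal E$ for the error propagator of the V-cycle on level zero, acting on the whole space-time vector. The products $\Phi_{(j+1)m,jm}$ are called the *ideal* operators of level $\ell$.

## 3 Method-of-lines discretizations and their dissipation

### 3.1 Finite volumes in heterogeneous media

Consider
$$M(x)\,\partial_tu+\sum_{i=1}^dA_i\,\partial_{x_i}u=0$$
on a fixed bounded polyhedral domain. The $A_i$ are constant symmetric matrices. The matrix $M(x)$ is symmetric and measurable, with $C^{-1}I\le M(x)\le CI$. Acoustics, elasticity and Maxwell's equations have this form.

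Take a shape-regular, quasi-uniform simplicial mesh, and rescale so that its cells have size of order one. Let $M_K$ be the average of $M$ over the cell $K$. For a face $F$ of $K$ with outer normal $\nu$, let $A_F=\sum_i\nu_iA_i$, and let $K'$ be the neighbor across $F$. With CFL number $c$ and a fixed $\kappa>0$, the scheme is
$$|K|M_K\big((\Phi u)_K-u_K\big)=-c\sum_{F\subset\partial K}|F|\Big[\tfrac12A_F(u_K+u_{K'})+\kappa(u_K-u_{K'})\Big].\tag{4}$$
On a boundary face we set $u_{K'}=\Gamma_Fu_K$, where $\Gamma_F$ is symmetric and orthogonal and $\Gamma_FA_F=-A_F\Gamma_F$. This describes rigid walls, free surfaces and perfect conductors.

**Lemma 1 (Finite-volume dissipation).** *Fix $c>0$ sufficiently small. In the variables $(|K|M_K)^{1/2}u_K$, scheme (4) satisfies Assumptions 1, 2 and 3(a), with $s=1$ and $V_n=0$, for every $n_t$.*

*Proof.* Let $\mathcal J(u)=\sum_F|F|\,\|u_K-u_{K'}\|^2$. Multiply the right-hand side of (4) by $u_K^\top$ and sum over $K$. The terms $u_K^\top A_Fu_K$ vanish because $\sum_{F\subset\partial K}|F|A_F=0$. The mixed terms cancel across interior faces, and they vanish on boundary faces because $A_F\Gamma_F$ is skew-symmetric. The remaining terms are at most $-\frac12c\kappa\mathcal J(u)$.

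Using $\sum_F|F|A_F=0$ again, the right-hand side of (4) depends only on the jumps $u_K-u_{K'}$. In the scaled variables we therefore have
$$\|\Phi u\|^2\le\|u\|^2-(c\kappa-Cc^2)\,\mathcal J(u).$$
For small $c$ this gives Assumption 1 and (2), with $D_n$ a positive multiple of $\mathcal J$.

To prove (3), split the domain into a fixed number of convex polyhedra and regard $u$ as piecewise constant. In one such piece, a segment from $x$ to $x+y$ crosses at most $C(1+|y|)$ faces. The set of $x$ for which it crosses a given face $F$ has measure at most $C|F||y|$. The Cauchy–Schwarz inequality gives the familiar translation estimate [18]
$$\int\|u(x+y)-u(x)\|^2dx\le C|y|(1+|y|)\,\mathcal J(u),$$
where $x$ and $x+y$ both lie in the piece.

Let $u$ be supported on cells with centroid in $S$. Take $1\le t\le r$ and tile space by cubes of side $t$. For each tile that meets both the piece and these cells, require $u$ to have mean zero on the intersection of the piece with the tripled tile. Each such intersection has volume at least $t^d/C$. Over all pieces, these are at most $C_1(r/t)^d$ linear conditions.

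On a set $E$ where $u$ has mean zero,
$$\int_E\|u\|^2=\frac1{2|E|}\int_E\int_E\|u(x)-u(x')\|^2.$$
Summing and applying the translation estimate gives $\|u\|^2\le Ct^2\mathcal J(u)$. For $i\ge2C_1$, choose $t=\max\{1,(2C_1/i)^{1/d}r\}$. Since $i\le Cr^d$, the min-max principle gives (3). ∎

### 3.2 Finite differences

Now let the unknowns be vectors of fixed length at the integer points of $\mathbb T$. Let $U_n(x)$ be a coefficient field with values in a fixed compact set $\mathcal K$. Suppose that, for a bounded function $o_n\ge0$,
$$\Phi_n(x,x+y)=H_y(U_n(x))+O(o_n(x)),\qquad\|U_{n'}(x')-U_n(x)\|\le o_n(x),\tag{5}$$
whenever $|y|\le\varrho$, $|x'-x|\le1$ and $n'\in\{n,n+1\}$. All other entries of $\Phi_n$ vanish, and the matrices $H_y$ are Lipschitz on $\mathcal K$.

We also allow the grid to be a subset of the lattice. In that case we take $o_n\ge1$ within distance $3\varrho$ of the missing points, so that (5) permits any bounded local boundary closure.

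Suppose there is an invertible Lipschitz matrix function $G$ on $\mathcal K$ such that the frozen symbol
$$\Lambda(U,\omega)=G(U)\Big(\sum_yH_y(U)e^{\mathrm iy\cdot\omega}\Big)G(U)^{-1}$$
satisfies the strict von Neumann condition
$$C^{-1}|\omega|^{2s}I\le I-\Lambda^*\Lambda\le C|\omega|^{2s}I,\qquad U\in\mathcal K,\quad\omega\in[-\pi,\pi]^d.\tag{6}$$

Write $\Delta^\mu$ for the forward difference with multi-index $\mu$, and let $D^{(s)}=\sum_{|\mu|=s}(\Delta^\mu)^\top\Delta^\mu$. The next lemma is a version of the energy estimate for dissipative schemes [26] that needs no smoothness.

**Lemma 2 (Finite-difference dissipation).** *Assume (5) and (6). In the variables $G(U_n(x))u_n(x)$, Assumption 2 holds with $D_n$ a fixed positive multiple of $D^{(s)}$, restricted to the grid, and*
$$V_n(x)=C\sum_{|x'-x|\le3\varrho}o_n(x').$$

*Proof.* See Appendix A. ∎

Condition (6) holds for upwind Runge–Kutta schemes at sufficiently small CFL numbers. Let $\lambda_p(\omega)$ be the symbol of the $p$th-order upwind difference used in [12]. Its real part is a positive multiple of $\sin^{2s}(\omega/2)$, where
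$$s=\lfloor p/2\rfloor+1.$$
Consider a system whose coefficient matrices become symmetric matrices $A_i(U)$ after conjugation by $G(U)$. Use Lax–Friedrichs flux splitting with parameter $\kappa>0$, and an explicit Runge–Kutta method of order at least $p$ with stability function $R$. Then
$$\Lambda=R\Big(-c\sum_i\big[\mathrm iA_i(U)\operatorname{Im}\lambda_p(\omega_i)+\kappa\operatorname{Re}\lambda_p(\omega_i)\,I\big]\Big).\tag{7}$$
The argument of $R$ is a normal matrix. Its eigenvalues satisfy $-\operatorname{Re}z\asymp c|\omega|^{2s}$ and $|\operatorname{Im}z|\le Cc|\omega|$. Since $|R(\mathrm i\xi)|^2$ is even in $\xi$ and equals $1+O(\xi^{p+1})$,
$$|R(z)|^2=1+(2+O(|z|))\operatorname{Re}z+O(|\operatorname{Im}z|^{2s}).$$
Thus (6) holds for every sufficiently small fixed $c>0$. The same calculation applies to pure upwinding in one dimension when the wave speed is bounded away from zero. In particular, the even-order schemes, whose leading error is dispersive, are dissipative in our sense.

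### 3.3 Linearization about solutions with shocks

Let $U_{n+1}(x)=H\big((U_n(x+y))_{|y|\le\varrho}\big)$ be a nonlinear scheme on the periodic grid, with $H\in C^2$ and $H(U,\dots,U)=U$. Suppose its solution stays in a compact convex set $\mathcal K$. Let $\Phi_n$ be the Jacobian of one step at $U_n$, and let $H_y(U)$ be the partial derivatives of $H$ at the constant state $U$.

Then (5) holds with $o_n(x)$ a constant times the sum of the norms of the nearest-neighbor differences of $U_n$ near $x$. Under (6), Lemma 2 has two consequences.

* If $d=1$ and the total variation of $U_n$ is uniformly bounded, Assumption 3(c) holds.
* Assumption 3(b) holds if $\Sigma$ has the stated covering property and
$$\|U_n(x')-U_n(x)\|\le\frac C{n_x}+\frac C{1+\operatorname{dist}((x,n),\Sigma)}\qquad\text{for }|x'-x|\le1.\tag{8}$$

Neither condition requires the shocks to be weak. For systems, these bounds and polynomial stability are hypotheses on the computed solution.

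They are automatic in the following case. Let $d=1$, let $f$ be any scalar $C^2$ flux, and consider
$$U_{n+1}(x)=U_n(x)-\tfrac c2\big[f(U_n(x+1))-f(U_n(x-1))\big]+\tfrac q2\big[U_n(x+1)-2U_n(x)+U_n(x-1)\big],\tag{9}$$
where $0<q<1$ and $c|f'|\le q$ between the minimum and maximum of the initial data. A direct calculation gives $1-|\Lambda|^2\ge4q(1-q)\sin^2(\omega/2)$, so (6) holds with $s=1$. The scheme is monotone, so it obeys the maximum principle and does not increase total variation. Each Jacobian is nonnegative with unit column sums, whence $\|\Phi_{b,a}\|\le\sqrt{n_x}$. Thus Assumptions 1, 2 and 3(c) hold for all initial data of bounded variation.

## 4 On the rank of ideal coarse-grid operators

A defect in (2) can make the norm of $\Phi_n$ much larger than one. It has far less effect on volumes of high dimension.

**Lemma 3 (Volume contraction).** *Suppose Assumption 2 holds. Let $S_a,\dots,S_{b-1}$ be cubes with sides between $1$ and $r$, and let $k\ge2C_0$. Suppose that, for each $n$, any $k$ diagonal entries of $V_n$ in $S_n$ have mean at most $v$. Then*
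$$\sigma_k\big(\Phi_{b-1}1_{S_{b-1}}\cdots\Phi_a1_{S_a}\big)^2\le\exp\Big((b-a)\big[v-C^{-1}(k/r^d)^{2s/d}\big]\Big).$$

*Proof.* If some $S_n$ contains fewer than $k$ unknowns, the left-hand side is zero. Otherwise, apply (2) to $k$ orthonormal leading right singular vectors of $\Phi_n1_{S_n}$, chosen with support in $S_n$, and add the results.

By Ky Fan's principle, $V_n$ contributes at most $kv$, and $D_n$ contributes at least the sum of its $k$ smallest eigenvalues on $S_n$. Using (3) for $k/2\le i\le k$, we obtain
$$\sum_{i\le k}\big(\sigma_i(\Phi_n1_{S_n})^2-1\big)\le k\big[v-C^{-1}(k/r^d)^{2s/d}\big].$$
Since $z\le e^{z-1}$, the exponential of the right-hand side bounds $\prod_{i\le k}\sigma_i(\Phi_n1_{S_n})^2$. The product of the $k$ largest singular values is submultiplicative [24, Thm. 3.3.4], and it is at least $\sigma_k^k$. Multiplying over $n$ and taking $k$th roots proves the claim. ∎

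**Lemma 4 (Local rank of the ideal operator).** *Suppose Assumptions 1–3 hold. Let $b-a=m$, and let $Q$ be a cube of side $w$ with $1\le w\le\min\{2\varrho m,n_x\}$. Then $1_Q\Phi_{b,a}$ is within $\delta$ of a matrix of rank at most $CL^{d+1}w^\beta$.*

*Proof.* We may assume $w\ge2\varrho$, since otherwise there are only $O(1)$ nonzero rows. Let $Q'\subset Q$ be a cube of side $r\ge2\varrho$, and set $t=\lfloor r/(2\varrho)\rfloor$. Then $r/(4\varrho)\le t\le m$. Let $S$ be the concentric cube of side $2r$, or all of $\mathbb T$ if $2r\ge n_x$. By locality,
$$1_{Q'}\Phi_{b,a}=1_{Q'}\big(\Phi_{b-1}1_S\cdots\Phi_{b-t}1_S\big)\Phi_{b-t,a}.$$
Assumption 1 and Lemma 3 give
$$\sigma_k(1_{Q'}\Phi_{b,a})^2\le N^{2C_0}\exp\Big(t\big[v-C^{-1}(k/r^d)^{2s/d}\big]\Big).\tag{10}$$
If the entries of $V_n$ in $S$ are $O(1/r)$ for $b-t\le n<b$, then $tv\le C$. For a large constant $C_1$, it follows that
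$$\sigma_k(1_{Q'}\Phi_{b,a})\le\delta^2\qquad\text{when }k\ge C_1L^{d/(2s)}r^{d-d/(2s)}.\tag{11}$$

*Case (a).* Apply (11) with $Q'=Q$.

*Case (b).* Starting from $Q$, split a cube $Q'$ of side $r$ into $2^d$ equal cubes whenever $r\ge2\varrho$ and $\operatorname{dist}(Q'\times\{b\},\Sigma)\le2r$. The relevant part of $\Sigma$ lies over a cube of side at most $5w$, during a time interval of length $4r$. By the covering property, $O((w/r)^{d-1})$ cubes of side $r$ are split. The number of final cubes of side $r$ is therefore also $O((w/r)^{d-1})$.

A final cube of side less than $2\varrho$ contains $O(1)$ unknowns, and we keep those rows exactly. For any other final cube, $S\times[b-t,b]$ has distance at least $r$ from $\Sigma$, so (11) applies. Adding the resulting approximations gives a matrix of rank at most
$$CL^{d/(2s)}\sum_r(w/r)^{d-1}r^{d-d/(2s)}\le CL^{d/(2s)}w^\beta\log(2w),$$
where $r$ runs over the dyadic sides between $1$ and $w$. There are at most $N$ final cubes, so the error is at most $N\delta^2\le\delta$.

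*Case (c).* Use (10) with $Q'=Q$, $v=C_0/k$ and $k=\lceil C_1L^{1/(2s)}w^\beta\rceil$. Then
$$v\le\frac{C_0}{C_1}w^{-\beta},\qquad(k/w)^{2s}\ge C_1^{2s}Lw^{-\beta},\qquad tw^{-\beta}\ge\frac1{4\varrho}.$$
For large $C_1$, the right-hand side of (10) is at most $\delta^2$. ∎

**Remark 1 (Sharpness).** For a periodic constant-coefficient scheme satisfying (6), the Fourier modes with $|\omega|\le C^{-1}m^{-1/(2s)}$ lose less than half their norm in $m$ steps. For $m\le n_x$ there are at least $C^{-1}m^{d-d/(2s)}$ such modes per cube of side $m$. The exponent in case (a) therefore cannot be lowered. When $d\le2s$, case (b) shows that shocks and boundaries do not increase it.

## 5 Coarse-grid operators with compressed range

### 5.1 Construction of the hierarchy

The *aggregates* of level $\ell$ are the cubes of side $w_\ell$ obtained by repeatedly halving $\mathbb T$. Thus $w_\ell$ has the form $2^{-i}n_x$ with $i\ge0$. We require $w_0\ge\varrho$ and $w_{\ell+1}\in\{w_\ell,2w_\ell\}$. The other parameters are positive integer ranks $k_\ell$ for $\ell\ge1$ and a constant integer $J\ge3^d$. Let $k_0$ be the largest number of unknowns in an aggregate of level zero.

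Every unknown on level $\ell$ belongs to one aggregate of that level. Given level $\ell$, we build level $\ell+1$ as follows, in parallel over all $j$ and all aggregates $Q$ of level $\ell+1$. We abbreviate $P_j=P_j^{(\ell+1)}$.

1. Form $B_j=\Psi^{(\ell)}_{2j+1}\Psi^{(\ell)}_{2j}$ and partition it by the aggregates of level $\ell+1$. Let $B_{j,Q}$ be the block row belonging to $Q$.
2. Define the block diagonal matrix $P_{j+1}$. If $B_{j,Q}$ has at most $k_{\ell+1}$ rows, the block for $Q$ is the identity. Otherwise, draw a new standard Gaussian matrix $\Omega$ with $k_{\ell+1}$ columns and compute
$$Y=B_{j,Q}\Omega,\qquad X_0=Y/\|Y\|_F,\qquad X_{i+1}=\tfrac12X_i(3I-X_i^\top X_i),\tag{12}$$
with $X_0=0$ if $Y=0$. The block for $Q$ is $X_{\lceil3L\rceil}$. The matrix $P_0$ has no columns.
3. Obtain $\widetilde B_j$ by keeping, in each block row of $B_j$, the $J$ blocks of largest Frobenius norm. Set
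$$\Psi^{(\ell+1)}_j=P_{j+1}^\top\widetilde B_jP_j.\tag{13}$$

Only the rows of $\Omega$ that multiply nonzero blocks need to be generated. The iteration in (12) is the orthogonalization method of [3], which uses only matrix products. The following lemma adapts the standard range-finder argument [22] to it. From now on, $\Theta$ denotes a quantity bounded by $N^C$.

**Lemma 5 (Interpolation captures the range).** *Let $B$ have at most $C_0N$ rows and columns, and suppose it is within $\eta$ of a matrix of rank at most $k\le C_0N$. Apply (12) to $B$ with $k$ random columns, and let $P=X_{\lceil3L\rceil}$. Then $\|P\|\le1$ and, with probability at least $1-N^{-2}$,*
$$\|(I-PP^\top)B\|\le\Theta\,(\eta+\delta\|B\|).$$

*Proof.* The iteration preserves singular vectors and maps a singular value $z\in[0,1]$ to $z'=z(3-z^2)/2$. Since $1-z'^2=(1-z^2)^2(1-z^2/4)$, we have $\|X_i\|\le1$ and
$$\|(I-X_iX_i^\top)X_0\|\le\max_{0\le z\le1}z(1-z^2)^{2^i}\le2^{-i/2}.$$
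Hence $\|(I-PP^\top)Y\|\le\delta\|Y\|_F$.

Write $B=B'+B''$ with $\operatorname{rank}B'=k'\le k$ and $\|B''\|\le\eta$. The case $k'=0$ is trivial. Otherwise, let the columns of $W$ be an orthonormal basis of the row space of $B'$. The matrix $W^\top\Omega$ is standard Gaussian and almost surely has full row rank. With $Z=(W^\top\Omega)^+W^\top$ we have $B'\Omega Z=B'$, and so
$$B=YZ+B''(I-\Omega Z).$$
It remains to show that $\|Z\|\le\Theta$ and $\|\Omega\|_F\le\Theta$ with the stated probability.

Consider the square matrix formed by the first $k'$ columns of $W^\top\Omega$. The norm of each row of its inverse is the reciprocal of the distance from one column to the span of the others. That distance is distributed as the modulus of a standard normal variable. Thus $\|Z\|\le\sqrt{k'}/t$, except with probability at most $k't$. Take $t=(2k'N^2)^{-1}$. Markov's inequality gives $\|\Omega\|_F\le\Theta$, except with probability $\frac12N^{-2}$. ∎

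### 5.2 Convergence in the multilevel setting

**Theorem 1 (V-cycle convergence).** *Suppose Assumption 1 holds. Suppose that on every level $\ell\ge1$, each block row of each ideal operator, partitioned by the aggregates of that level, is*

*(i) within $\delta$ of a matrix of rank at most $k_\ell$, and*

*(ii) within $\delta$ of a matrix with at most $J$ nonzero blocks.*

*Then $\|\mathcal E\|\le\varepsilon$ with probability at least $1-1/N$. With $N_\ell=N2^{-\ell}w_\ell^{-d}$, the V-cycle has work $O(\sum_\ell N_\ell k_\ell^2)$ and depth $O(\log^2N)$. The setup has work $O(L\sum_\ell N_\ell k_\ell^\tau)$ and depth $O(L\log^2N)$.*

*Proof.* We first compare the hierarchy with the ideal operators, then analyze the cycle, and finally count operations.

*Accuracy of the hierarchy.* Let $F_j^{(\ell)}=\Phi_{(j+1)2^\ell,\,j2^\ell}$. Define $\Pi_j^{(0)}=I$ and $\Pi_j^{(\ell+1)}=\Pi^{(\ell)}_{2j}P_j^{(\ell+1)}$. These matrices are contractions and are block diagonal with respect to the aggregates of their level. Let $e_\ell$ be the maximum over $j$ of
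$$\|F_j\Pi_j-\Pi_{j+1}\Psi_j\|\qquad\text{and}\qquad\|\Pi_{j+1}^\top F_j\Pi_j-\Psi_j\|,$$
where omitted superscripts on $F$, $\Pi$ and $\Psi$ are $(\ell)$. Then $e_0=0$.

Suppose $e_\ell\le1$, so that $\|\Psi_j\|\le N^{C_0}+1$. The matrix $F_j^{(\ell+1)}\Pi_{2j}=F_{2j+1}F_{2j}\Pi_{2j}$ is within $\Theta e_\ell$ of $F_{2j+1}\Pi_{2j+1}\Psi_{2j}$. Applying the two bounds that define $e_\ell$ at index $2j+1$ gives
$$\|F_j^{(\ell+1)}\Pi_{2j}-\Pi_{2j+2}B_j\|+\|\Pi_{2j+2}^\top F_j^{(\ell+1)}\Pi_{2j}-B_j\|\le\Theta e_\ell.\tag{14}$$

Multiplication by block diagonal contractions preserves (i) and (ii). By (14), each $B_{j,Q}$ is therefore within $\Theta e_\ell+\delta$ of a matrix of rank at most $k_{\ell+1}$, and within the same distance of a matrix with at most $J$ nonzero blocks. Step 3 selects the best approximation of the second kind in the Frobenius norm. All dimensions are at most $C_0N$, because step 2 never increases them. Together with Lemma 5, this yields
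$$\|B_j-\widetilde B_j\|+\|(I-P_{j+1}P_{j+1}^\top)B_j\|\le\Theta(e_\ell+\delta).\tag{15}$$
By (13), it follows that
$$\|B_jP_j-P_{j+1}\Psi_j^{(\ell+1)}\|+\|P_{j+1}^\top B_jP_j-\Psi_j^{(\ell+1)}\|\le\Theta(e_\ell+\delta).\tag{16}$$

Combining (14) and (16) gives $e_{\ell+1}\le\Theta(e_\ell+\delta)$. There are at most $\log_2N$ coarse levels, so induction gives
$$e_\ell\le\delta\exp(C\log^2N)\le1\tag{17}$$
when $C_*$ is large. Lemma 5 is used at most $N$ times, each time conditionally on the finer levels. All these estimates therefore hold with probability at least $1-1/N$.

*The cycle.* Apply the cycle on level $\ell$ to a right-hand side $g$, starting from zero. After FCF-relaxation, the value at the C-point $2j$ is
$$\hat g_j=g_{2j}+\Psi_{2j-1}g_{2j-1},\qquad\hat g_0=0.$$
The residual vanishes at F-points and equals $B_j\hat g_j$ at the C-point $2j+2$.

Let $y$ be the output of the cycle on level $\ell+1$. Its residual is
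$$r'_{j+1}=P_{j+1}^\top B_j\hat g_j+\Psi_j^{(\ell+1)}y_j-y_{j+1}.$$
After correction and F-relaxation, the residual on level $\ell$ again vanishes at F-points. At the C-point $2j+2$ it is $B_j\hat g_j+B_jP_jy_j-P_{j+1}y_{j+1}$, which equals
$$(I-P_{j+1}P_{j+1}^\top)B_j\hat g_j+\big(B_jP_j-P_{j+1}\Psi_j^{(\ell+1)}\big)y_j+P_{j+1}r'_{j+1}.\tag{18}$$

Let $\mu_\ell$ and $\eta_\ell$ be the norms of the linear maps that send $g$ to the output and to the final residual, respectively. On the coarsest level they are $1$ and $0$. Each relaxation sweep has norm at most $\Theta$. Hence (15), (16) and (18) give
$$\mu_\ell\le\Theta(1+\mu_{\ell+1}),\qquad\eta_\ell\le\Theta\,\eta_{\ell+1}+\Theta(1+\mu_{\ell+1})(e_\ell+\delta).$$
With (17), we obtain $\eta_0\le\delta\exp(C\log^2N)$.

Let $\mathcal A$ be the space-time matrix of (1). By Assumption 1, both $\mathcal A$ and $\mathcal A^{-1}$ have norm at most $\Theta$. The residual propagator is $\mathcal A\mathcal E\mathcal A^{-1}$. Thus $\|\mathcal E\|\le\Theta\eta_0\le\varepsilon$ when $C_*$ is large.

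*Cost.* Level $\ell$ has $N_\ell$ block rows in total. Each has at most $J$ nonzero blocks, with dimensions at most $k_\ell$. An aggregate of the next level contains at most $2^d$ aggregates of level $\ell$. All local matrices used in passing to level $\ell+1$ therefore have dimensions $O(k_\ell)$. For each block row, the cycle uses $O(1)$ matrix-vector products and the setup uses $O(L)$ matrix products. Each product has depth $O(\log N)$, and there are $O(\log N)$ levels. ∎

**Remark 2 (F- versus FCF-relaxation).** The factor $B_j$ in the first term of (18) comes from the extra CF sweep. With F-relaxation alone, an error whose residual is supported at C-points and lies in the kernel of the restriction is left unchanged. FCF-relaxation is thus essential for this hierarchy.

### 5.3 Hyperbolic systems with rough coefficients

We can now prove the main result.

**Theorem 2 (Dissipative schemes).** *Suppose Assumptions 1–3 hold. The parameters in Section 5.1 can be chosen so that, with probability at least $1-1/N$, the V-cycle satisfies $\|\mathcal E\|\le\varepsilon$. The cycle has depth $O(\log^2N)$ and the setup has depth $O(L\log^2N)$. Their work is*
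$$\widetilde O\big(N(1+n_x^{\,2\beta-d-1})\big)\qquad\text{and}\qquad\widetilde O\big(N(1+n_x^{\,\tau\beta-d-1})\big),$$
*respectively. In particular, if $s=1$ and $d\le2$, both are $\widetilde O(N)$ with ordinary matrix multiplication.*

*Proof.* Let $m=2^\ell$. Take $w_\ell$ to be the smallest number $2^{-i}n_x$ that is at least $\varrho m$, or $n_x$ if there is none. By locality, condition (ii) of Theorem 1 holds exactly with $J=3^d$. Since $w_\ell\le2\varrho m$, Lemma 4 gives condition (i) with $k_\ell=\lceil CL^{d+1}w_\ell^\beta\rceil$. The same inequality gives $N_\ell\le CNw_\ell^{-d-1}$. Hence
$$N_\ell k_\ell^\tau=\widetilde O\big(Nw_\ell^{\,\tau\beta-d-1}\big),$$
and likewise with $2$ in place of $\tau$. Sum over the levels, using $1\le w_\ell\le n_x$.

For $s=1$ we have $\beta\le2/3$ if $d=1$, and $\beta=1$ if $d=2$. In both cases $3\beta\le d+1$. ∎

**Table 1.** Values of $s$ for which Theorem 2 gives work $\widetilde O(N)$. Upwind schemes of orders $1,2,3,4,5$ have $s=1,2,2,3,3$.

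| $d$ | Case of Assumption 3 | V-cycle | Setup, $\tau=3$ | Setup, $\tau=2.38$ |
|---|---|---|---|---|
| 1 | (a), (b) | all $s$ | $s=1$ | $s\le3$ |
| 1 | (c) | all $s$ | $s=1$ | $s\le2$ |
| 2 | (a), (b) | $s\le2$ | $s=1$ | $s=1$ |
| 3 | (a) | $s=1$ | none | $s=1$ |
| 3 | (b) | $s=1$ | none | none |

Combining Theorem 2 with Section 3 gives the following.

**Corollary 1.** *For each problem below, with probability at least $1-1/N$, the setup and one V-cycle reduce the error by a factor $\varepsilon$. They use work $\widetilde O(N)$, depth $\widetilde O(1)$ and ordinary matrix multiplication.*

1. *The finite-volume scheme (4) at sufficiently small CFL number, for $d\le2$, any admissible $M(x)$ and any $n_t$.*
2. *A polynomially stable linearization from Section 3.3 that satisfies (6) with $s=1$, provided that either $d=1$ and the solution has uniformly bounded variation, or $d\le2$ and (8) holds with $\Sigma$ as in Assumption 3(b).*
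3. *The linearization of (9), for any $C^2$ flux and any initial data of bounded variation.*

*With $\tau=2.38$, the first statement also holds for $d=3$.*

### 5.4 Advection: Discretizations of odd and even order

For scalar advection, the ideal operator is concentrated near the characteristics. Smaller aggregates can then be used, and step 3 of the construction finds a semi-Lagrangian sparsity pattern automatically.

Consider a scalar scheme on the full periodic grid that satisfies (5) and (6), with $G=1$ and $o_n=O(1/n_x)$. Let $U_n:\mathbb T\to\mathcal K\subset\mathbb R^d$ be the velocity in mesh units, with Lipschitz constant $O(1/n_x)$. Suppose the frozen scheme has order at least $p_0=\max\{1,2s-2\}$, meaning that
$$\sum_yH_y(U)\,\pi(y)=\pi(-U)\qquad\text{for all polynomials }\pi\text{ of degree at most }p_0.\tag{19}$$
The scalar schemes (7) have order $p\ge p_0$. At sufficiently small CFL number they meet all these conditions, for any velocity field that is Lipschitz in space and time. Set $\gamma=\max\{2,s\}$.

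We localize the ideal operator by Davies' method of exponential weights [9]. For related constant-coefficient bounds, see [8].

**Lemma 6 (Weighted stability).** *Let $0<\alpha\le1$. Let $\varphi:\mathbb T\to\mathbb R$ satisfy $|\partial^\nu\varphi|\le C_\nu\alpha^{|\nu|}$ for all $\nu\ne0$, and let $\widetilde\varphi(x)=\varphi(x-U_n(x))+O(1/n_x)$. Then*
$$\|e^{\widetilde\varphi}\Phi_ne^{-\varphi}\|\le1+C(\alpha^\gamma+1/n_x).$$

*Proof.* See Appendix B. ∎

**Theorem 3 (Advection at every order).** *For the schemes of this subsection, let $d\le4$ and $n_t\le C_0n_x$. The parameters in Section 5.1 can be chosen so that $\|\mathcal E\|\le\varepsilon$ with probability at least $1-1/N$. With ordinary matrix multiplication, the setup and the V-cycle have work $\widetilde O(N)$ and the depths given in Theorem 1.*

*Proof.* We may assume that $n_x$ is large. Lemma 2 gives $\|\Phi_n\|\le1+C/n_x$, so Assumptions 1, 2 and 3(a) hold. Let $m=2^\ell$ and $\alpha=m^{-1/\gamma}$. Take $w=w_\ell$ to be the smallest number $2^{-i}n_x$ that is at least $\varrho L/\alpha$, or $n_x$ if there is none.

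Fix times $a,b$ with $b-a=m$ and an aggregate $Q$ with center $x_b$. Define $T_n(x)=x-U_n(x)$ and the departure points $x_n=T_n(x_{n+1})$. Each $T_n$ is a bijection of $\mathbb T$, and both it and its inverse have Lipschitz constant $1+O(1/n_x)$. Put
$$\psi_b(x)=-\alpha\operatorname{dist}(x,x_b),\qquad\psi_n=\psi_{n+1}\circ T_n^{-1}.$$
Since $m\le C_0n_x$, each $\psi_n$ has Lipschitz constant at most $C\alpha$ and satisfies $\psi_n(x)\le-C^{-1}\alpha\operatorname{dist}(x,x_n)$.

Let $\varphi_n$ be a mollification of $\psi_n$ at scale $1/\alpha$. Then $|\varphi_n-\psi_n|\le C$, and $\varphi_n$ has the derivative bounds required in Lemma 6. For $|z|\le1/\alpha$ we have $T_n(x-z)=T_n(x)-z+O(1/(\alpha n_x))$. Therefore $\varphi_{n+1}=\varphi_n\circ T_n+O(1/n_x)$. As $m\alpha^\gamma=1$, Lemma 6 gives
$$\|e^{\varphi_b}\Phi_{b,n}e^{-\varphi_n}\|\le C,\qquad a\le n<b.$$

Let $S_n$ be the cube of side $C_2w$ centered at $x_n$, or all of $\mathbb T$ if $C_2w\ge n_x$. For a large constant $C_2$,
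$$\|1_Q\Phi_{b,n}(I-1_{S_n})\|\le\delta^3.\tag{20}$$
Indeed, this is trivial if $S_n=\mathbb T$. Otherwise $\alpha w\ge L$, and the left-hand side is at most $C\exp(\alpha w-C^{-1}C_2\alpha w)$. Taking $n=a$ proves condition (ii) of Theorem 1 with a constant $J$.

For condition (i), use the telescoping identity
$$\Phi_{b,a}-\Phi_{b-1}1_{S_{b-1}}\cdots\Phi_a1_{S_a}=\sum_{n=a}^{b-1}\Phi_{b,n}(I-1_{S_n})\,\Phi_{n-1}1_{S_{n-1}}\cdots\Phi_a1_{S_a}.$$
After multiplication by $1_Q$, the right-hand side has norm at most $Cm\delta^3\le\delta/2$, by (20). Lemma 3, with $v=O(1/n_x)$, then gives (i) with
$$k_\ell=\big\lceil C+Cw^d(L/m)^{d/(2s)}\big\rceil=\widetilde O\big(m^{d/\gamma-d/(2s)}\big).$$

If $s=1$, then $k_\ell=\widetilde O(1)$. If $s\ge2$, then $k_\ell=\widetilde O(m^{d/(2s)})$ and $N_\ell\le CNm^{-1-d/s}$. In that case
$$N_\ell k_\ell^3=\widetilde O\big(Nm^{d/(2s)-1}\big)=\widetilde O(N),$$
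because $d\le4\le2s$. Also $k_0=\widetilde O(1)$. Theorem 1 completes the proof. ∎

## 6 Conclusions and future outlook

For explicit, polynomially stable linear schemes, a dissipative energy inequality with a controlled defect suffices to construct a uniformly convergent MGRIT V-cycle. The hierarchy is computed from the time-stepping matrices and the locations of the unknowns. For first-order schemes in one and two dimensions, its total work is within logarithmic factors of sequential time-stepping, including for the discontinuous media, boundaries and linearized shocks of Section 3. For advection under the hypotheses of Theorem 3, the same holds at every order. Within that range, the even-order difficulty reported in [12] is not intrinsic to MGRIT.

These are complexity results in exact arithmetic. We have not optimized the logarithmic factors, analyzed rounding errors or measured speed-ups. The assumptions exclude implicit schemes and dissipation that degenerates, as it does for pure upwinding near sonic points. For high-order schemes for general systems, our bound on the setup is superlinear outside the ranges in Table 1. For nonlinear problems, the results concern the linearized equations, and convergence of an outer iteration such as those in [13, 14] is not addressed here.

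## Appendix A. Proof of Lemma 2: Finite-difference dissipation

Let $\mathcal P$ be the finite-dimensional real vector space of Hermitian matrix-valued trigonometric polynomials that have real coefficients, have degree at most $2\varrho$ in each variable, and are $O(|\omega|^{2s})$ at zero. Give it the norm $\sup_\omega\|p(\omega)\|/|\omega|^{2s}$, with the supremum over $[-\pi,\pi]^d\setminus\{0\}$. The elements bounded below by a positive multiple of $|\omega|^{2s}I$ form an open convex cone $\mathcal C$.

By (6), the polynomials $I-\Lambda^*\Lambda$, for $U\in\mathcal K$, form a compact subset of $\mathcal C$. In particular $s\le2\varrho$, so the symbol $\widehat D$ of $D^{(s)}$ lies in $\mathcal P$. For a small $c_1>0$, the polynomials
$$p_U=I-\Lambda^*\Lambda-c_1\widehat D$$
still form a compact subset of $\mathcal C$.

Each $p_U$ is interior to a simplex with vertices in $\mathcal C$. Near $p_U$, the barycentric coordinates are positive and have smooth square roots. Gluing these with finitely many smooth cutoffs whose squares sum to one gives
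$$p_U=\sum_i\theta_i(U)^2p_i,$$
where the finitely many $p_i$ lie in $\mathcal C$ and the $\theta_i$ are Lipschitz on $\mathcal K$.

Let $\mathsf P_i$ be the positive semidefinite convolution operator with symbol $p_i$. Let $\theta_i$ also denote multiplication by $\theta_i(U_n(x))$. On a subset of the lattice, replace $\mathsf P_i$ and $D^{(s)}$ by their principal submatrices. With $\Phi_n$ written in the transformed variables, set
$$E=I-\Phi_n^\top\Phi_n-c_1D^{(s)}-\sum_i\theta_i\mathsf P_i\theta_i.$$
This matrix is symmetric and couples only points within distance $2\varrho$.

Suppose $x$ is farther than $3\varrho$ from all missing points. Row $x$ of $E$ vanishes when all coefficients are frozen at $U_n(x)$. By (5) and the Lipschitz bounds, its entries are therefore $O\big(\sum_{|x'-x|\le3\varrho}o_n(x')\big)$. In the other rows the entries are $O(1)$ and $o_n(x)\ge1$, so the same bound holds. Diagonal dominance gives $E\ge-V_n$, which proves (2).

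Finally, the principal submatrix of $D^{(s)}$ on a cube of side $r$ is a principal submatrix of the same difference operator on a periodic grid of side $O(r)$. The eigenvalues of that periodic operator are values of $\widehat D\asymp|\omega|^{2s}$ at the grid frequencies. Counting these frequencies and applying Cauchy's interlacing theorem gives (3). ∎

## Appendix B. Proof of Lemma 6: Weighted stability

Write $h=1/n_x$, $p=p_0$ and $U=U_n$, and note that $s\le p\le2s$. Let $\Phi^0$ have entries $\Phi^0(x,x+y)=H_y(U(x))$. Then
$$e^{\widetilde\varphi}\Phi_ne^{-\varphi}=\Phi^0+Z+O(h)$$
in norm, where
$$Z(x,x+y)=H_y(U(x))\,f(x,U(x),y),\qquad f(x,U,y)=e^{\varphi(x-U)-\varphi(x+y)}-1.$$

Let $\boldsymbol\varrho=(\varrho,\dots,\varrho)$. Newton's difference formula writes $u(x+y)$, for $|y|\le\varrho$, as a finite sum $\sum_\mu\pi_\mu(y)\Delta^\mu u(x-\boldsymbol\varrho)$, where $\pi_\mu$ is a polynomial of degree $|\mu|$. Thus
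$$Zu(x)=\sum_\mu z_\mu(x,U(x))\,\Delta^\mu u(x-\boldsymbol\varrho),\qquad z_\mu(x,U)=\sum_yH_y(U)f(x,U,y)\pi_\mu(y).$$

Put $j_\mu=\max\{1,p+1-|\mu|\}$. We claim that, for fixed $U$,
$$|\partial_x^\nu z_\mu(x,U)|\le C_\nu\alpha^{|\nu|+j_\mu}.\tag{21}$$
The function $\partial_x^\nu f$ vanishes at $y=-U$. For bounded $y$, its $y$-derivatives of order $i\ge1$ are $O(\alpha^{|\nu|+i})$. This proves (21) when $j_\mu=1$. Otherwise, expand $\partial_x^\nu f$ about $y=-U$ to degree $p-|\mu|$. The Taylor polynomial times $\pi_\mu$ has degree at most $p$ and vanishes at $-U$, so by (19) it contributes nothing. The remainder gives (21).

Let $\|u\|=1$, and define $\xi\ge0$ by $\xi^{2s}=u^\top D^{(s)}u$. Then $\xi\le C$, and Hölder's inequality in Fourier space gives $\|\Delta^\mu u\|\le C\xi^{\min\{|\mu|,s\}}$. By (21) and $p\ge s$,
$$\|Zu\|\le C\alpha(\alpha+\xi)^s.\tag{22}$$

Next consider the term with index $\mu$ in $\langle\Phi^0u,Zu\rangle$. If $|\mu|\le s$, its modulus is at most $C\alpha^{j_\mu}\xi^{|\mu|}$. If $|\mu|>s$, sum by parts to move $\min\{|\mu|,2s\}-s$ differences onto $z_\mu\Phi^0u$. At most $s$ differences are moved, and at least $s$ remain.

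In the discrete product rule, each difference falling on $u$ gains a factor $\xi$. Each difference falling on the first argument of $z_\mu$ gains a factor $\alpha$, by (21). The variation of $U(x)$ contributes $O(h)$. In both cases, the term is therefore bounded by
$$C\alpha^{j_\mu}(\alpha+\xi)^{\min\{|\mu|,2s\}}+Ch\le C\alpha(\alpha+\xi)^p+Ch.\tag{23}$$

Lemma 2 gives $\|\Phi^0u\|^2\le1-c_1\xi^{2s}+Ch$. Combining this with (22) and (23), we find
$$\|(\Phi^0+Z)u\|^2\le1-c_1\xi^{2s}+C\alpha\xi^p+C\alpha^{p+1}+Ch.$$
By Young's inequality, $C\alpha\xi^p\le c_1\xi^{2s}+C'\alpha^{2s/(2s-p)}$. Since $2s/(2s-p)=\gamma\le p+1$, the lemma follows. ∎

## References

1. Angel, J., Götschel, S., Ruprecht, D.: Impact of spatial coarsening on Parareal convergence for the linear advection equation. arXiv:2111.10228
2. Bebendorf, M., Hackbusch, W.: Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. Numer. Math. 95 (2003)
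3. Björck, Å., Bowie, C.: An iterative algorithm for computing the best estimate of an orthogonal matrix. SIAM J. Numer. Anal. 8 (1971)
4. Brezina, M., Falgout, R., MacLachlan, S., Manteuffel, T., McCormick, S., Ruge, J.: Adaptive smoothed aggregation ($\alpha$SA). SIAM J. Sci. Comput. 25 (2004)
5. Candès, E.J., Demanet, L.: The curvelet representation of wave propagators is optimally sparse. Comm. Pure Appl. Math. 58 (2005)
6. Constantin, P., Foias, C., Temam, R.: Attractors representing turbulent flows. Mem. Amer. Math. Soc. 53 (1985)
7. Coppersmith, D., Winograd, S.: Matrix multiplication via arithmetic progressions. J. Symbolic Comput. 9 (1990)
8. Coulombel, J.-F., Faye, G.: Generalized Gaussian bounds for discrete convolution powers. arXiv:2012.09437
9. Davies, E.B.: Explicit constants for Gaussian upper bounds on heat kernels. Amer. J. Math. 109 (1987)
10. De Sterck, H., Falgout, R.D., Friedhoff, S., Krzysik, O.A., MacLachlan, S.P.: Optimizing multigrid reduction-in-time and Parareal coarse-grid operators for linear advection. arXiv:1910.03726
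11. De Sterck, H., Falgout, R.D., Krzysik, O.A.: Fast multigrid reduction-in-time for advection via modified semi-Lagrangian coarse-grid operators. arXiv:2203.13382
12. De Sterck, H., Falgout, R.D., Krzysik, O.A., Schroder, J.B.: Efficient multigrid reduction-in-time for method-of-lines discretizations of linear advection. arXiv:2209.06916
13. De Sterck, H., Falgout, R.D., Krzysik, O.A., Schroder, J.B.: Parallel-in-time solution of scalar nonlinear conservation laws. arXiv:2401.04936
14. De Sterck, H., Falgout, R.D., Krzysik, O.A., Schroder, J.B.: Parallel-in-time solution of hyperbolic PDE systems via characteristic-variable block preconditioning. arXiv:2407.03873
15. De Sterck, H., Friedhoff, S., Krzysik, O.A., MacLachlan, S.P.: Multigrid reduction-in-time convergence for advection problems: A Fourier analysis perspective. arXiv:2208.01526
16. Dobrev, V.A., Kolev, T., Petersson, N.A., Schroder, J.B.: Two-level convergence theory for multigrid reduction in time (MGRIT). SIAM J. Sci. Comput. 39 (2017)
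17. Engquist, B., Osher, S., Zhong, S.: Fast wavelet based algorithms for linear evolution equations. SIAM J. Sci. Comput. 15 (1994)
18. Eymard, R., Gallouët, T., Herbin, R.: Finite volume methods. In: Handbook of Numerical Analysis, vol. VII. North-Holland (2000)
19. Falgout, R.D., Friedhoff, S., Kolev, T.V., MacLachlan, S.P., Schroder, J.B.: Parallel time integration with multigrid. SIAM J. Sci. Comput. 36 (2014)
20. Gander, M.J., Ohlberger, M., Rave, S.: A Parareal algorithm with spectral coarse solver. Preprint (2025)
21. Gander, M.J., Wu, S.-L., Zhou, T.: Time parallelization for hyperbolic and parabolic problems. arXiv:2503.13526
22. Halko, N., Martinsson, P.-G., Tropp, J.A.: Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. SIAM Rev. 53 (2011)
23. Hessenthaler, A., Southworth, B.S., Nordsletten, D., Röhrle, O., Falgout, R.D., Schroder, J.B.: Multilevel convergence analysis of multigrid-reduction-in-time. arXiv:1812.11508
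24. Horn, R.A., Johnson, C.R.: Topics in Matrix Analysis. Cambridge University Press (1991)
25. Howse, A.J., De Sterck, H., Falgout, R.D., MacLachlan, S., Schroder, J.: Parallel-in-time multigrid with adaptive spatial coarsening for the linear advection and inviscid Burgers equations. SIAM J. Sci. Comput. 41 (2019)
26. Kreiss, H.-O.: On difference approximations of the dissipative type for hyperbolic differential equations. Comm. Pure Appl. Math. 17 (1964)
27. Lions, J.-L., Maday, Y., Turinici, G.: Résolution d'EDP par un schéma en temps « pararéel ». C. R. Acad. Sci. Paris Sér. I 332 (2001)
28. Schleuß, J., Smetana, K., ter Maat, L.: Randomized quasi-optimal local approximation spaces in time. SIAM J. Sci. Comput. 45 (2023)
29. Southworth, B.S.: Necessary conditions and tight two-level convergence bounds for Parareal and multigrid reduction in time. arXiv:1810.07292
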